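# Two Oracles Are Better Than One: Near-Optimal Quantum Query Trade-offs for Finite-horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum algorithms for time-dependent, finite-horizon Markov decision processes (MDPs) have been studied under two separate oracles. One returns entries of the transition matrix, and the other prepares quantum samples. We determine, up to logarithmic factors, which pairs of query budgets to these oracles suffice to compute an $\epsilon$-optimal policy. With $S$ states, $A$ actions and horizon $H$, a budget of $SH\sqrt A\,b$ entry queries and $SH\sqrt A\,g$ generative queries suffices precisely when

$$b\ge S,\quad\text{or}\quad b\ge \frac{\sqrt S H^{2/3}}{\sqrt\epsilon},\quad\text{or}\quad bg\ge\frac{\sqrt S H^2}{\epsilon^{3/2}},\quad\text{or}\quad g\ge \frac{H^{3/2}}{\epsilon}.$$

The third condition gives a regime in which our algorithm needs polynomially fewer queries than any algorithm restricted to one oracle. We also obtain nearly tight bounds for dynamics stored as cumulative arrays or as unsorted lists with $d$ slots. The upper bounds hold for all $0<\epsilon\le H$. The lower bounds assume $A\ge2$, that $S,H,d$ exceed absolute constants, and that $\epsilon\le cH$ for an absolute constant $c>0$.

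## 1. Introduction

MDPs are the standard model of sequential decision-making under uncertainty. Their size makes exact dynamic programming expensive, so it is natural to ask how much of the model a quantum computer has to inspect.

Wang et al. (2021) studied this question for discounted MDPs. Luo et al. (2025) treated time-dependent, finite-horizon MDPs in two settings. In the *exact dynamics setting*, their algorithms QVI-1 and QVI-2 use $\tilde O(S^2\sqrt AH)$ and $\tilde O(S^{1.5}\sqrt AH^3/\epsilon)$ queries. In the *generative model setting*, QVI-3 and QVI-4 use $\tilde O(S\sqrt AH^3/\epsilon)$ and $\tilde O(SAH^{2.5}/\epsilon)$ queries, against a lower bound of $\tilde\Omega(S\sqrt AH^{1.5}/\epsilon)$. Ambainis et al. (2025) obtained the same generative upper bounds concurrently, and Doriguello (2026) improved them to $\tilde O(S\sqrt AH^{2.5}/\epsilon)$.

These works use one oracle at a time. In practice both can be available, since a table of cumulative probabilities supplies entries and samples alike (Chen & Wang, 2017). This raises a question: *is it optimal to use the cheaper oracle throughout, and if not, what is the best exchange rate between the two?* Our contributions are as follows.

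- We give a hybrid quantum value iteration algorithm, **HQVI**, and a matching lower bound for every pair of budgets (Section 3). For $H^{4/3}/\epsilon\ll S\ll H^2/\epsilon$, HQVI beats the lower bound for each single oracle. The saving reaches a factor $H^{1/12}$, up to logarithms, at $S=H^{5/3}/\epsilon$.
- The two ends of the trade-off settle the policy problem in both settings of Luo et al. In particular, the bound of QVI-2 improves to $\tilde O(S^{1.5}\sqrt AH^{5/3}/\sqrt\epsilon)$.
- We determine the complexity for cumulative arrays and for unsorted sparse lists (Section 4).

Table 1 summarizes the results, using the quantity

$$K_d:=\min\{d,\ S^{1/4}H\epsilon^{-3/4},\ H^{3/2}/\epsilon\}.$$

| Access | Earlier upper bound | Earlier lower bound | This work, $\tilde\Theta(\cdot)$ |
|---|---|---|---|
| Both oracles, total queries | best single-oracle bound | – | $SH\sqrt A\,K_S$ |
| Cumulative arrays | best single-oracle bound | – | $SH\sqrt A\,K_S$ |
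| Unsorted lists, $d$ slots | – | – | $SH\sqrt{A\,d\,K_d}$ |
| Entries only | $\min\{S^2\sqrt AH,\ S^{1.5}\sqrt AH^3/\epsilon\}$ | – | $SH\sqrt A\min\{S,\sqrt SH^{2/3}/\sqrt\epsilon\}$ |
| Generative only | $S\sqrt AH^{2.5}/\epsilon$ | $S\sqrt AH^{1.5}/\epsilon$ | $S\sqrt AH^{2.5}/\epsilon$ |

*Table 1. Quantum query complexity of finding an $\epsilon$-optimal policy. Our lower bounds assume $S\ge64$, $A\ge2$, $H\ge256$, $\epsilon\le cH$ and, for lists, $128\le d\le S$. The upper bound $S^2\sqrt AH$ is due to Luo et al., and the upper bound in the last row to Doriguello.*

Several ingredients are borrowed. Splitting a random variable into dyadic shells follows Heinrich (2002) and Montanaro (2015). One-sided estimates and the total-variance bound come from Azar et al. (2013) and Sidford et al. (2018), and Doriguello combined them with quantum maximum search. Our lower bound uses the adversary method (Ambainis, 2002), in its direct-sum form (Ambainis et al., 2010) and with unitary oracles (Belovs, 2015), on a counting problem in the spirit of Nayak & Wu (1999). The new ingredients are the rule that assigns shells to oracles, its analysis through two independent trajectories, and the hard MDPs.

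## 2. Preliminaries

**Notation.** Let $[n]=\{0,\dots,n-1\}$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $S$, $A$, $H$, $H/\epsilon$ and $1/\delta$, where $\delta$ is the failure probability. For a random variable $X$, write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

**MDP preliminaries.** An MDP has states $[S]$, actions $[A]$, rewards $r_h(s,a)\in[0,1]$ and transition distributions $P_{h|s,a}$, for $h\in[H]$. A policy is a map $\pi:[S]\times[H]\to[A]$. Its value $V_h^\pi(s)$ is the expected reward collected in steps $h,\dots,H-1$ from state $s$. The optimal value is $V_h^*$, and $\pi^*$ is a policy attaining it for all $s$ and $h$. A policy is *$\epsilon$-optimal* if $\|V_h^*-V_h^\pi\|_\infty\le\epsilon$ for every $h$.

Rewards are taken to be known. If they must be read from an oracle, our algorithms need $\tilde O(SH\sqrt A)$ reward lookups.

**Quantum preliminaries.** We use the two oracles of Luo et al.

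**Definition 2.1** (Entry oracle). $O:|s,a,h,s'\rangle|y\rangle\mapsto|s,a,h,s'\rangle|y\oplus P_{h|s,a}(s')\rangle$, with probabilities written in binary.

**Definition 2.2** (Generative oracle). $\mathcal G$ is any unitary such that
$$\mathcal G:|s,a,h\rangle|0\rangle|0\rangle\mapsto|s,a,h\rangle\sum_{s'}\sqrt{P_{h|s,a}(s')}\,|s'\rangle|j_{s'}\rangle,$$
where the $|j_{s'}\rangle$ are arbitrary auxiliary states.

An algorithm is a circuit of input-independent unitaries and calls to the oracles, which may be controlled or inverted. It must work for every valid $\mathcal G$. Only queries are counted, and all intermediate quantities take finitely many values, so arithmetic is treated as exact.

We use two known results. In each, the failure probability is reduced to $\zeta$ by taking a median.

**Theorem 2.3** (SUM; van Apeldoorn et al., 2024, Theorem 4.3). *Given entry access to $x\in[0,1]^n$ and $\eta\in(0,1)$, one can estimate $\sum_ix_i$ within relative error $\eta$, with probability $1-\zeta$, using $O(\sqrt{n/\eta}\log(2/\zeta))$ queries.*

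When $1/\eta>n$, this holds by reading every entry.

**Theorem 2.4** (AMP; Brassard et al., 2002, Theorem 12). *Suppose a circuit accepts with probability $\alpha$, and let $\xi\in(0,1)$. With $O(\xi^{-1}\log(2/\zeta))$ uses of the circuit and its inverse, one can find $\hat\alpha$ such that $|\sqrt{\hat\alpha}-\sqrt\alpha|\le\xi$ with probability $1-\zeta$.*

An estimate of $\alpha\le1$ with relative error $\xi$ also satisfies $|\sqrt{\hat\alpha}-\sqrt\alpha|\le\xi$. So SUM can stand in for AMP.

## 3. Combined Oracle Setting

For $b,g\ge0$, define
$$\Phi(b,g):=\max\left\{\frac bS,\ \frac{b\sqrt\epsilon}{\sqrt SH^{2/3}},\ \frac{bg\,\epsilon^{3/2}}{\sqrt SH^2},\ \frac{g\epsilon}{H^{3/2}}\right\}.$$

**Theorem 3.1** (Query trade-off).

*(a) Let $0<\epsilon\le H$ and $\Phi(b,g)\ge1$. There is an algorithm that makes $\tilde O(SH\sqrt A\,b)$ queries to $O$ and $\tilde O(SH\sqrt A\,g)$ queries to $\mathcal G$. With probability $1-\delta$, it outputs $\hat\pi$ and $\{\hat V_h\}$ such that*
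$$V_h^*-\epsilon\le\hat V_h\le V_h^{\hat\pi}\le V_h^*\qquad\text{for all }h.\tag{1}$$

*(b) There is an absolute constant $c>0$ with the following property. Let $S\ge64$, $A\ge2$, $H\ge256$ and $0<\epsilon\le cH$. Suppose an algorithm makes at most $SH\sqrt A\,b$ queries to $O$ and at most $SH\sqrt A\,g$ queries to $\mathcal G$, and outputs an $\epsilon$-optimal policy with probability at least $2/3$ on every MDP. Then $\Phi(b,g)>c$.*

Setting $g=0$ or $b=0$ gives the last two rows of Table 1. Setting $b=g$ gives the first row. There the term $\sqrt SH^{2/3}/\sqrt\epsilon$ drops out of the minimum, because it equals $S^{1/3}(S^{1/4}H\epsilon^{-3/4})^{2/3}$.

### 3.1. Hybrid mean estimation

Each Bellman update needs $\mu=p^{\mathrm T}v$ for a known vector $v\in[0,H]^S$ and a row $p=P_{h|s,a}$. The cost of SUM depends on how many states are involved, but not on their probability. The cost of AMP does not depend on the number of states. We therefore use SUM on ranges of values that contain few states, and AMP on crowded ranges.

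Let $n_v(x,w)=|\{t:|v(t)-x|\le w\}|$. Fix a density threshold $\lambda\in\{0\}\cup[1,H]$, and put
$$\bar\lambda=\max\{\lambda,1\},\qquad\gamma=\frac{\epsilon}{1200H},\qquad\ell=\Big\lceil\log_2\frac H\gamma\Big\rceil,\qquad w_j=2^{-j}H,\qquad\xi=\frac\gamma\ell\sqrt{\bar\lambda/H}.$$

**Algorithm 1: HQME$(p,v,\zeta)$.** Set $z=0$, repeat steps 1–3 a total of $\ell$ times, and return $z$. Each subroutine call has failure probability $\zeta/(2\ell^2)$.

1. For $j\in[\ell]$ and each sign, define
$$J_j^\pm=\{t:w_{j+1}<\pm(v(t)-z)\le w_j\},\qquad\alpha_j^\pm=\sum_{t\in J_j^\pm}p(t)\frac{|v(t)-z|}{w_j}.$$
2. Compute an interval $[\underline\alpha_j^\pm,\overline\alpha_j^\pm]$ for each $\alpha_j^\pm$. For an empty shell, use $[0,0]$.
   - If $n_v(z,w_j)\le\lambda Sw_j/H$, call scale $j$ *sparse*. Run SUM on $J_j^\pm$ with $\eta=\gamma w_j/H$, obtain $\hat\alpha$, and use $[\hat\alpha/(1+\eta),\ \hat\alpha/(1-\eta)]$.
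   - Otherwise call it *crowded*. Run AMP with precision $\xi$, using $\mathcal G$ followed by a controlled rotation, and use $[(\sqrt{\hat\alpha}-\xi)_+^2,\ (\sqrt{\hat\alpha}+\xi)^2]$.
3. Replace $z$ by $z-\gamma+\sum_jw_j(\underline\alpha_j^+-\overline\alpha_j^-)$, clipped to $[0,H]$.

To state its error, let $Y=v(t)$ with $t\sim p$, and define
$$\sigma^2=\operatorname{Var}Y,\qquad\tau_j=\|\min\{|Y-\mu|,w_j\}\|_2,\qquad C_j(v)=\{x\in[0,H]:n_v(x,2w_j)>\lambda Sw_j/H\},$$
$$\psi=\frac1\ell\sqrt{\bar\lambda/H}\sum_{j\in[\ell]}\tau_j\,\mathbf 1\{\mu\in C_j(v)\}.$$

**Theorem 3.2** (Correctness of HQME). *With probability at least $1-\zeta$,*
$$0\le\mu-z\le\gamma\,(16\sigma^2/H+24\psi+7).$$

The proof is in Appendix A.1.

### 3.2. Hybrid quantum value iteration

The output of HQME is random, so the search over actions must tolerate noise. The next lemma is a variant of arguments of van Apeldoorn et al. (2020), Chen & de Wolf (2023) and Doriguello (2026). We prove it in Appendix A.2.

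**Lemma 3.3** (Noisy maximum search). *Let $\delta'\in(0,1/2)$. Suppose a circuit maps each $a\in[A]$ to a random $Z_a\in\gamma\mathbb Z\cap[0,H]$ with $\Pr[l_a\le Z_a\le u_a]\ge1-\zeta$. Here $\zeta=\delta'/(CA\ell\log(\ell/\delta'))$ for a large absolute constant $C$. Then $O(\sqrt A\,\ell\log(\ell/\delta'))$ uses of the circuit and its inverse yield, with probability $1-\delta'$, a pair $(a,Z)$ with $\max_{a'}l_{a'}\le Z\le u_a$.*

**Algorithm 2: HQVI$(\lambda,\epsilon,\delta)$.** Set $\hat V_H=0$. For $h=H-1,\dots,0$ and every state $s$:

1. Let $Z_a$ be $\min\{H,\ r_h(s,a)+\mathrm{HQME}(P_{h|s,a},\hat V_{h+1},\zeta)\}$, rounded down to $\gamma\mathbb Z$.
2. Apply Lemma 3.3 with $\delta'=\delta/(2SH)$, and store its output as $(\hat\pi(s,h),\hat V_h(s))$.

The total-variance bound controls the accumulated $\sigma^2$ terms, but it does not suffice for $\psi$. Crowded regions occupy only an $O(1/\bar\lambda)$ fraction of $[0,H]$, yet they can move at every step and could follow the trajectory. Part (b) below limits this effect. It is an occupation-time estimate of Tanaka type, applied to the difference of two independent trajectories.

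**Lemma 3.4** (Fluctuations in moving regions). *Let $X_{h_0},\dots,X_H\in[0,H]$ be adapted to a filtration $(\mathcal F_h)$, where $h_0\ge0$. For $h_0\le h<H$, put $U_h=\mathbb E[X_{h+1}\mid\mathcal F_h]$ and $D_h=|X_{h+1}-U_h|$. Let $\Lambda=H+2\sum_h\mathbb E|X_h-U_h|$.*

*(a) $\sum_h\mathbb ED_h^2\le H\Lambda$.*

*(b) Let each $\mathcal C_h$ be a deterministic union of at most $n$ disjoint intervals of length at most $w$. Then*
$$\sum_h\mathbb E\Big[\sqrt{\mathbb E[\min\{D_h,w\}^2\mid\mathcal F_h]}\ \mathbf 1\{U_h\in\mathcal C_h\}\Big]\le2\sqrt{nwH\Lambda}.$$

**Theorem 3.5** (Correctness of HQVI). *For $0<\epsilon\le H$ and $\lambda\in\{0\}\cup[1,H]$, the output satisfies (1) with probability at least $1-\delta$.*

**Theorem 3.6** (Complexity of HQVI). *The algorithm makes $\tilde O(SH\sqrt A)$ calls to SUM and AMP. Each call to SUM on a set $J$ has $|J|/\eta\le\lambda S/\gamma$, and each call to AMP has precision $\xi$. The algorithm therefore uses*
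$$\tilde O\Big(SH\sqrt A\,\sqrt{\lambda SH/\epsilon}\Big)\ \text{queries to }O\qquad\text{and}\qquad\tilde O\Big(SH\sqrt A\,\frac{H^{3/2}}{\epsilon\sqrt{\bar\lambda}}\Big)\ \text{queries to }\mathcal G.$$

Increasing $\lambda$ moves work from one oracle to the other. For $\lambda\ge1$ the product of the two costs stays fixed, which is the third condition in $\Phi$. Appendices A.3–A.5 prove these statements and Theorem 3.1(a).

### 3.3. Lower bound

The hard MDP is a random walk on $L$ value levels. At any time, a constant fraction of all states serves a single level, and this level sweeps repeatedly through the range. About $L^2$ sweeps fit into the horizon as long as $L\le H^{1/3}$.

Increasing $L$ makes the transitions smaller and more frequent. This helps generative queries and hurts entry queries. Appendix B shows that every correct algorithm satisfies
$$\frac{b}{\min\{S,\sqrt{SHL/\epsilon}\}}+\frac{g\epsilon\sqrt L}{H^{3/2}}\ge c_1\tag{2}$$
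for an absolute constant $c_1>0$ and every power of two $L$ with $2\le L\le\min\{H^{1/3},S/32\}$. Choosing $L$ according to the budgets gives Theorem 3.1(b).

## 4. Other Formats for Exact Dynamics

Chen & Wang (2017) showed that classical lower bounds depend on how the transition probabilities are stored. We consider two further formats. As with $O$, each oracle adds its answer to a register by XOR.

**Definition 4.1** (Cumulative oracle). On address $(s,a,h,t)$, the oracle returns $\sum_{t'\le t}P_{h|s,a}(t')$.

**Definition 4.2** (List oracle). Each row is stored in $d\le S$ slots, in arbitrary order. Any slot may be empty. The other slots hold pairs $(s',P_{h|s,a}(s'))$ with distinct $s'$, and every successor of positive probability appears. On address $(s,a,h,i)$, the oracle returns slot $i$.

**Theorem 4.3** (Upper and lower bounds). *For $0<\epsilon\le H$, guarantee (1) can be achieved with probability $1-\delta$ using*
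$$\tilde O(SH\sqrt A\,K_S)\ \text{cumulative queries},\qquad\text{or}\qquad\tilde O(SH\sqrt{A\,d\,K_d})\ \text{list queries}.$$
*Under the hypotheses on $S,A,H,\epsilon$ in Theorem 3.1(b), and with $d\ge128$ for lists, finding an $\epsilon$-optimal policy with probability $2/3$ requires $\Omega(SH\sqrt A\,K_S)$ cumulative queries, or $\Omega(SH\sqrt{A\,d\,K_d})$ list queries.*

Thus a cumulative array is worth no more than the two oracles of Section 3 together. The upper bounds are proved in Appendix A.5 and the lower bounds in Appendix B.4.

## 5. Conclusion

We have characterized, up to logarithmic factors, the trade-off between entry queries and generative queries for near-optimal policies, together with the complexity for two other input formats. All bounds concern queries rather than gates. The lower bounds concern policies, and we leave open whether estimating $V^*$ alone is cheaper.

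## Appendix A. Proofs of the Upper Bounds

### A.1. Proof of Theorem 3.2

Assume that all subroutine calls succeed, which has probability at least $1-\zeta$. Each interval then contains its target $\alpha$. Its width is at most $4\eta\alpha$ at a sparse scale, and at most $4\xi\sqrt\alpha+4\xi^2$ at a crowded scale.

Consider one iteration, which takes $z$ to $z'$, and let $\Delta=|\mu-z|$. States outside all shells have $|v(t)-z|\le w_\ell\le\gamma$. Hence
$$\Big|\mu-z-\sum_jw_j(\alpha_j^+-\alpha_j^-)\Big|\le\gamma,$$
and so
$$0\le\mu-z'\le2\gamma+\sum_{j,\pm}w_j(\overline\alpha_j^\pm-\underline\alpha_j^\pm).$$
On $J_j^\pm$ we have $w_j<2|Y-z|$, which gives
$$w_j^2\alpha_j^\pm\le2\,\mathbb E[(Y-z)^2\mathbf 1\{t\in J_j^\pm\}].\tag{3}$$

*Sparse scales.* By (3), their total contribution is at most
$$\frac{8\gamma}H\,\mathbb E(Y-z)^2=\frac{8\gamma}H(\sigma^2+\Delta^2)\le\frac{8\gamma\sigma^2}H+8\gamma\Delta.$$

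*Crowded scales.* By (3), the two shells at scale $j$ together contribute at most
$$12\xi\,\|\min\{|Y-z|,w_j\}\|_2+8\xi^2w_j.$$
If $w_j<\Delta$, the norm is at most $\Delta$. If $w_j\ge\Delta$, the norm is at most $\tau_j+\Delta$. In that case $\mu\in C_j(v)$, because $n_v(\mu,2w_j)\ge n_v(z,w_j)$.

Since $n_v\le S$, a crowded scale has $w_j\le H/\bar\lambda$. The crowded $w_j$ therefore sum to at most $2H/\bar\lambda$, and all crowded scales together contribute at most
$$12\gamma\psi+12\xi\ell\Delta+16\xi^2H/\bar\lambda\le12\gamma\psi+12\gamma\Delta+\gamma.$$

As $20\gamma\le1/2$, we obtain
$$0\le\mu-z'\le\gamma(8\sigma^2/H+12\psi+3)+\Delta/2.$$
Initially $\Delta\le H$, and $2^{-\ell}H\le\gamma$. Iterating $\ell$ times proves the theorem. ∎

### A.2. Proof of Lemma 3.3

Run the circuit coherently on a uniformly random $a$. To test a grid threshold $y$, repeat the following two measurements $O(\log(\ell/\delta'))$ times:

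- measure the prepared state directly;
- measure it after $t$ rounds of amplitude amplification of the event $Z\ge y$, where $t$ is uniform in $[\lceil\sqrt A\rceil]$.

The test passes if some outcome has $Z\ge y$.

Suppose $\Pr[Z\ge y]=\sin^2\vartheta\ge1/(2A)$. If $\sin^2\vartheta>1/2$, the direct measurement succeeds with probability above $1/2$. Otherwise $\sin2\vartheta\ge1/\sqrt A$, and the amplified measurement succeeds with probability at least $1/4$ (Boyer et al., 1998, Lemma 2).

Let $y^*$ be the least grid point that is at least $\max_al_a$. For every $y\le y^*$ we have $\Pr[Z\ge y]\ge(1-\zeta)/A\ge1/(2A)$. Threshold $0$ always passes. Binary search uses $O(\ell)$ tests to find a passing threshold whose successor fails or lies beyond the grid. Except with probability $\delta'/2$, this threshold is at least $y^*$. Return an outcome that passed its test.

Amplification multiplies the probabilities of all marked outcomes by a common factor, which is at most $(2t+1)^2\le16A$. Each measurement therefore returns a marked outcome with $Z>u_a$ with probability at most $16A\zeta$. By the choice of $\zeta$, these probabilities sum to at most $\delta'/2$. ∎

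### A.3. Proof of Lemma 3.4

(a) We have
$$\mathbb ED_h^2=\mathbb EX_{h+1}^2-\mathbb EU_h^2\le\mathbb EX_{h+1}^2-\mathbb EX_h^2+2H\,\mathbb E|X_h-U_h|.$$
Summing over $h$ gives the claim.

(b) Let $\phi$ be the even, continuously differentiable convex function with $\phi(0)=0$, $\phi''=1$ on $(-2w,2w)$, and $\phi''=0$ for $|u|>2w$. Then $|\phi'|\le2w$, and for all real $u,y$,
$$\phi(u+y)\ge\phi(u)+\phi'(u)y+\tfrac12\min\{|y|,w\}^2\,\mathbf 1\{|u|\le w\}.\tag{4}$$

Let primes denote an independent copy of the process, and set
$$G_h=\mathbb E[\min\{D_h,w\}^2\,\mathbf 1\{|U_h-U_h'|\le w\}].$$
Apply, in order, Jensen's inequality to the primed increment, inequality (4), and the Lipschitz bound on $\phi$:
$$\begin{aligned}\mathbb E\phi(X_{h+1}-X'_{h+1})&\ge\mathbb E\phi(X_{h+1}-U'_h)\\&\ge\mathbb E\phi(U_h-U'_h)+G_h/2\\&\ge\mathbb E\phi(X_h-X'_h)-4w\,\mathbb E|X_h-U_h|+G_h/2.\end{aligned}$$
The linear term of (4) has mean zero. Since $0\le\phi\le2wH$ on $[-H,H]$, summing over $h$ gives $\sum_hG_h\le4w\Lambda$.

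Write $T_h=\mathbb E[\min\{D_h,w\}^2\mid\mathcal F_h]^{1/2}$. For each interval $I$ of $\mathcal C_h$, Cauchy–Schwarz and independence give
$$(\mathbb E[T_h\mathbf 1\{U_h\in I\}])^2\le\mathbb E[T_h^2\mathbf 1\{U_h\in I\}]\Pr[U_h'\in I]=\mathbb E[\min\{D_h,w\}^2\mathbf 1\{U_h,U_h'\in I\}].$$
The right-hand sides, summed over $I$, total at most $G_h$. A second application of Cauchy–Schwarz, over at most $nH$ pairs $(h,I)$, proves (b). ∎

### A.4. Proof of Theorem 3.5

Let $e_h(s,a)=\gamma(16\sigma^2/H+24\psi+8)$, evaluated at $p=P_{h|s,a}$ and $v=\hat V_{h+1}$. By Theorem 3.2, Lemma 3.3 and a union bound, with probability at least $1-\delta$ we have, for all $s,a,h$,
$$r_h(s,a)+P_{h|s,a}^{\mathrm T}\hat V_{h+1}-e_h(s,a)\ \le\ \hat V_h(s)\ \le\ r_h(s,\hat a)+P_{h|s,\hat a}^{\mathrm T}\hat V_{h+1},\tag{5}$$
where $\hat a=\hat\pi(s,h)$. By backward induction, the right inequality gives $\hat V_h\le V_h^{\hat\pi}\le V_h^*\le H-h$. The same induction shows that the cap at $H$ in Algorithm 2 has no effect on successful estimates.

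Fix an output satisfying (5). Run $\pi^*$ from a state $s$ at time $h_0$, producing states $s_h$ and actions $a_h$. Put $X_h=\hat V_h(s_h)$, so that $U_h=P_{h|s_h,a_h}^{\mathrm T}\hat V_{h+1}$. Let $\mathcal E=\sum_h\mathbb E\,e_h(s_h,a_h)$.

By (5), $X_h-U_h\ge r_h-e_h$. Also $\sum_h\mathbb E(X_h-U_h)=\hat V_{h_0}(s)$. It follows that
$$V_{h_0}^*(s)-\hat V_{h_0}(s)\le\mathcal E.$$
Since $r_h\ge0$, we have $|X_h-U_h|\le X_h-U_h+2e_h$, and therefore
$$\Lambda\le3H+4\mathcal E.$$

We now bound the $\psi$ terms. Partition $[0,H]$ into $2^j$ cells of length $w_j$. If a cell meets $C_j(\hat V_{h+1})$, then its closed $2w_j$-neighborhood contains the values of more than $\lambda Sw_j/H$ states. Each value lies in at most six such neighborhoods. Hence at most $6H/(\bar\lambda w_j)$ cells meet $C_j(\hat V_{h+1})$. For $\lambda=0$ this bound is trivial.

These cells do not depend on the trajectory, so Lemma 3.4(b) applies at each scale:
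$$\sum_h\mathbb E\psi\le\sqrt{\bar\lambda/H}\cdot2\sqrt{6H^2\Lambda/\bar\lambda}=\sqrt{24H\Lambda}\le5\Lambda.$$
Lemma 3.4(a) gives $\sum_h\mathbb E\sigma^2\le H\Lambda$. Using $\epsilon\le H$, we conclude that
$$\mathcal E\le144\gamma\Lambda\le0.12\,\frac\epsilon H\,(3H+4\mathcal E)\le0.36\,\epsilon+0.48\,\mathcal E.$$
Thus $\mathcal E\le\epsilon$. ∎

### A.5. Query counts

**Proof of Theorem 3.6.** There are $SH$ searches. Each runs HQME $\tilde O(\sqrt A)$ times, and each run makes at most $2\ell^2$ subroutine calls. At a sparse scale,
$$|J|/\eta\le\frac{\lambda Sw_j/H}{\gamma w_j/H}=\frac{\lambda S}\gamma.$$
The choice between SUM and AMP is made in superposition, so we include controlled versions of both, padded to their worst-case lengths. For $\lambda=0$, sparse shells are empty and SUM is omitted. Theorems 2.3 and 2.4 give the stated counts. ∎

**Proof of Theorem 3.1(a).** We distinguish cases according to which term of $\Phi$ is at least $1$.

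- *First term.* Use QVI-1 (Luo et al., Theorems 3.5 and 3.6). It computes each $p^{\mathrm T}v$ exactly and applies quantum maximum search, with $\tilde O(S^2\sqrt AH)$ entry queries in total.
- *Second term.* Take $\lambda=H^{1/3}$, and replace each AMP call by SUM with relative error $\xi$. Both $\sqrt{\lambda S/\gamma}$ and $\sqrt{S/\xi}$ are $\tilde O(\sqrt SH^{2/3}/\sqrt\epsilon)$.
- *Fourth term.* Take $\lambda=0$.
- *Only the third term.* Take $\lambda=b^2\epsilon/(SH)$. The second term is below $1$, so $\lambda<H^{1/3}$. The third and fourth terms give $\sqrt\lambda\ge H^{3/2}/(g\epsilon)>1$. Theorem 3.6 then yields both budgets. ∎

**Proof of the upper bounds in Theorem 4.3.** A cumulative oracle implements $O$ with $O(1)$ queries. It implements a valid $\mathcal G$ with $O(\log S)$ queries (Grover & Rudolph, 2002). Now apply Theorem 3.1(a) with $b=g=K_S$.

For lists with $K_d=d$, use QVI-1 and read the whole list for each exact evaluation. Otherwise choose $\lambda$ as follows:

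- if $K_d=H^{3/2}/\epsilon$, take $\lambda=0$;
- if $K_d=S^{1/4}H\epsilon^{-3/4}$, take $\lambda=H/\sqrt{S\epsilon}$. This lies in $[1,H^{1/3}]$, because $K_d\le H^{3/2}/\epsilon$ and $K_d\le S$.

In both cases $\sqrt{\lambda S/\gamma}$ and $1/\xi$ are $\tilde O(K_d)$.

An AMP call is implemented by Theorem 2.3 over the $d$ slots, at cost $\tilde O(\sqrt{d/\xi})$. A SUM call on $J$ is implemented in the cheaper of two ways. The first applies Theorem 2.3 over the slots. The second finds all of the at most $|J|$ slots with successor in $J$, using $O(\sqrt{d|J|})$ queries (van Apeldoorn et al., 2024, Lemma 3.2). Since
$$\min\{|J|,1/\eta\}\le\sqrt{|J|/\eta}=\tilde O(K_d),$$
every call costs $\tilde O(\sqrt{dK_d})$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1. A direct sum of search problems

Fix integers $k,u\ge1$ and put $B=\lfloor A/2\rfloor$. A *row* consists of $2k$ blocks. Each block has $u$ up-cells and $u$ down-cells, and exactly one of its cells holds a token. A row is *balanced* if $k$ tokens lie in up-cells, and *tilted* if $k-1$ do.

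A *table* $x$ consists of $2B$ rows, of which one is balanced and the others are tilted. The bit $x_{a,e}$ indicates a token in cell $e$ of row $a$. The *side* of a table is the half of $[2B]$ that contains its balanced row.

A balanced row is adjacent to each tilted row obtained by moving one token from an up-cell to a down-cell of the same block. Balanced rows have degree $m_0=ku$, and tilted rows have degree $m_1=(k+1)u$. Fix a cell $e$. Let $l_0$ and $l_1$ bound the number of neighbors that differ at $e$, for balanced and tilted rows respectively. We may take $(l_0,l_1)=(u,1)$ for an up-cell and $(1,u)$ for a down-cell.

Two tables are adjacent if three conditions hold: their balanced rows $a,a'$ lie in opposite halves, their rows at $a$ and at $a'$ are adjacent, and all their other rows agree. This graph is regular of degree $Bm_0m_1$. Let $\Gamma$ be its adjacency matrix divided by that degree.

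The edges whose endpoints differ at $(a,e)$ form a bipartite graph. Tables with balanced row $a$ have degree at most $l_0Bm_1$ in it, and the other tables have degree at most $l_1m_0$. The norm of a bipartite graph is at most the geometric mean of its two maximum degrees. Writing $\mathsf X_{a,e}$ for the diagonal matrix of the bit $x_{a,e}$, we get
$$\|[\Gamma,\mathsf X_{a,e}]\|\le\sqrt{\frac{u}{Bm_0m_1}}\le\frac1{k\sqrt{Bu}}.\tag{6}$$

Now let the input consist of $M$ tables. Consider oracles that are block diagonal in an address register, where each block $O(x)$ depends on at most one table $x$. Define the *strength* of such an oracle as the maximum, over its blocks, of
$$\Big\|\Big[\Gamma\otimes I,\ \sum_x|x\rangle\langle x|\otimes O(x)\Big]\Big\|.$$
Adding a control or taking the inverse does not increase the strength. A block that depends on a single bit has the form $I\otimes O_0+\mathsf X_{a,e}\otimes(O_1-O_0)$. By (6), an oracle with only such blocks has strength at most $2/(k\sqrt{Bu})$.

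**Lemma B.1.** *Suppose an algorithm guesses the sides of $M$ independent uniform tables with average success probability at least $3/5$. Then the strengths of its queries sum to at least $M/50$.*

*Proof.* Hold the input in a register in uniform superposition. Track $\mathcal P=\sum_i\langle\Gamma^{(i)}\rangle$, where $\Gamma^{(i)}$ acts on table $i$. By regularity, $\mathcal P=M$ initially. Input-independent gates preserve $\mathcal P$. Each block of a query commutes with all but at most one $\Gamma^{(i)}$, so a query changes $\mathcal P$ by at most its strength.

At the end, let $\mathsf Z_i$ be the observable that equals $+1$ if guess $i$ is correct and $-1$ otherwise. Adjacent tables have opposite sides, so $\mathsf Z_i$ anticommutes with $\Gamma^{(i)}$. Hence
$$(\sqrt{24}\,\Gamma^{(i)}+\mathsf Z_i)^2=24(\Gamma^{(i)})^2+I\preceq25I,$$
which gives $\sqrt{24}\langle\Gamma^{(i)}\rangle+\langle\mathsf Z_i\rangle\le5$. The average of $\langle\mathsf Z_i\rangle$ is at least $1/5$. Therefore $\mathcal P\le\sqrt{24}\,M/5<0.98M$. ∎

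### B.2. The hard MDPs

Let $H\ge256$ and $\epsilon'=2^{29}\epsilon\le H$. Choose powers of two $L\ge2$, $m$, $N$ and $k_0$ such that
$$1\le m\le L\le N,\qquad16Nm\le S,\qquad L^3\le Hm,\qquad L\le k_0\le HL/\epsilon'.\tag{7}$$
Let $R$ be the largest power of two with $R\le Hm/(16L)$. Condition (7) gives $L\le\sqrt H$, so $R\ge1$. Put $\rho=2^{-16}L^2/R$. Then
$$2^{-12}\frac{L^3}{Hm}\le\rho\le2^{-11}\frac{L^3}{Hm}\le2^{-11}.$$

**States.** A *ladder* has states $\mathsf{wait}_y$ and $\mathsf{done}_y$ for the levels $0\le y\le L$. It also has $m$ groups, each with $N$ decision states, $N$ up-states, $N$ down-states and $N$ neutral states. This is at most $7Nm$ states. The MDP consists of $\lfloor S/(16Nm)\rfloor$ disjoint ladders, padded with unused states.

**Transitions.** At step $0$, every state of a ladder moves to $\mathsf{wait}_y$ with $y$ uniform in $[L]$. Then $R$ rounds follow, each with $L/m$ phases and one closing step. Phase $i$ serves the interior levels $y\in\{1,\dots,L-1\}$ with $\lfloor y/m\rfloor=i$. Level $y$ uses group $y\bmod m$, and the phase takes three steps:

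1. $\mathsf{wait}_y$ moves to a uniform decision state of its group.
2. Each decision state uses a fresh table, whose rows correspond to the actions. If $A$ is odd, the spare action uses a fixed tilted row. Put $\chi=0$ for the balanced row and $\chi=1$ otherwise. The next state is an up-state with probability $\frac\rho2(1-\chi/k_0)$, a down-state with probability $\frac\rho2(1+\chi/k_0)$, and a neutral state otherwise.
3. The group's up-, down- and neutral states move to $\mathsf{done}_{y+1}$, $\mathsf{done}_{y-1}$ and $\mathsf{done}_y$, respectively.

The closing step sends each $\mathsf{done}_y$ to $\mathsf{wait}_y$. All unspecified transitions are self-loops. The distribution within each class in step 2 is chosen later for each oracle, and it does not affect any $V_0^\pi$.

**Rewards.** The rounds end by time $1+4RL/m\le\lfloor H/2\rfloor$. In each of the last $\lceil H/2\rceil$ steps, $\mathsf{wait}_y$ pays $y/L$. All other rewards are zero.

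The number of tables is
$$M=\lfloor S/(16Nm)\rfloor\,R(L-1)N\ge2^{-11}SH.$$

**Lemma B.2.** *An $\epsilon$-optimal policy selects the balanced row in more than $9/10$ of the tables.*

*Proof.* Fix a ladder and a policy $\pi$. Let $\beta_j(y)$ be the fraction of decision states for round $j$ and level $y$ at which $\pi$ selects a tilted row. Put $\beta_j(0)=\beta_j(L)=0$. Suppose the average of $\beta_j(y)$ over rounds and interior levels is at least $1/10$. We show that $\pi$ is not $\epsilon$-optimal.

Let $Y_j$ be the level after $j$ rounds, and put $F=\frac1R\sum_{j\in[R]}\beta_j(Y_j)\in[0,1]$. The drift of the level in round $j$ is $-\rho\beta_j(Y_j)/k_0$. The policy that always selects balanced rows is therefore optimal from time $0$, and at every state of the ladder
$$V_0^*-V_0^\pi=\frac{\lceil H/2\rceil\,\rho R}{Lk_0}\,\mathbb E^\pi F\ge2^{-17}\frac{HL}{k_0}\,\mathbb E^\pi F.\tag{8}$$

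We first bound $\mathbb E^*F$, the expectation under the balanced policy. Let $q_j(y)=\Pr^*[Y_j=y]$. The level kernel restricted to the interior is symmetric and substochastic, so $q_j(y)\le1/L$ for interior $y$. The sum of the deficits $1/L-q_j(y)$ is the probability of starting in the interior and being absorbed by round $j$.

Let $\Sigma$ be the maximum absolute displacement of the unabsorbed walk over $R$ rounds. It is independent of $Y_0$, and Doob's inequality gives $\mathbb E\Sigma\le2\sqrt{\rho R}$. At most $2\Sigma$ interior starting points lead to absorption. The total deficit is therefore at most $4\sqrt{\rho R}/L=1/64$, and
$$\mathbb E^*F\ge\frac{L-1}{10L}-\frac1{64}\ge\frac1{32}.$$

Next we change measure. Let $\mathcal R$ be the likelihood ratio of the level sequence under the balanced policy relative to $\pi$. The factor contributed by one round has conditional second moment under $\pi$ equal to
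$$1-\rho+\frac{\rho}{1-\beta_j(Y_j)^2/k_0^2}\le1+\frac{2\rho}{k_0^2}.$$
Since $k_0\ge L$, this gives $\mathbb E^\pi\mathcal R^2\le\exp(2\rho R/k_0^2)\le2$. By Cauchy–Schwarz,
$$2^{-10}\le(\mathbb E^\pi[F\mathcal R])^2\le2\,\mathbb E^\pi F^2\le2\,\mathbb E^\pi F.$$
Substituting into (8) gives a loss of at least $2^{-28}HL/k_0\ge2\epsilon$. ∎

An algorithm that finds an $\epsilon$-optimal policy with probability $2/3$ thus guesses the sides with average success probability at least $\frac23\cdot\frac9{10}=\frac35$. By Lemma B.1,
$$\text{the strengths of its queries sum to }\Omega(SH).\tag{9}$$

### B.3. Proof of Theorem 3.1(b)

Fix a power of two $L$ with $2\le L\le\min\{H^{1/3},S/32\}$, and take $m=1$. Let $N$ and $k_0$ be the largest powers of two allowed by (7). Put
$$n=N,\qquad k=\min\{k_0,n/2\},\qquad u=n/(2k).$$
Identify the $n$ up-cells and $n$ down-cells of a row with distinct up-states and down-states. Under action $a$, state $e$ receives probability
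$$p_e=\rho\left(\frac{1-k/k_0}{2n}+\frac{x_{a,e}}{2k_0}\right),\tag{10}$$
and one neutral state receives $1-\rho$. The class probabilities are as required in B.2, and all these numbers have finite binary expansions.

*Entry queries.* Each entry depends on at most one bit. So $O$ has strength at most $2/(k\sqrt{Bu})=O(1/\sqrt{Akn})$.

*Generative queries.* Choose every auxiliary state to be $|1\rangle$. The state to be prepared is affine in the bits:
$$|\varphi_x\rangle=|\varphi_\circ\rangle+\nu\sum_ex_{a,e}|e\rangle|1\rangle.$$
Here $|\varphi_\circ\rangle$ is a fixed vector, and $\nu$ is the increase of $\sqrt{p_e}$ caused by a token. We claim that $\nu\le\sqrt{\rho k/2}\,/k_0$. If $k=k_0$, this holds with equality. Otherwise $n=2k$ and $k/k_0\le1/2$, so $p_e\ge\rho/(8k)$ always, and
$$\nu\le\frac{\rho/(2k_0)}{2\sqrt{\rho/(8k)}}=\frac{\sqrt{\rho k/2}}{k_0}.$$

Put $|\omega_x\rangle=|0\rangle|0\rangle-|\varphi_x\rangle$, which has squared norm $2$. Let the corresponding block of $\mathcal G$ be the reflection $I-|\omega_x\rangle\langle\omega_x|$. It maps $|0\rangle|0\rangle$ to $|\varphi_x\rangle$, as Definition 2.2 requires. Define
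$$W=\sum_x|x\rangle\langle x|\otimes|\omega_x\rangle,\qquad E=(\Gamma\otimes I)W-W\Gamma=-\nu\sum_e[\Gamma,\mathsf X_{a,e}]\otimes|e\rangle|1\rangle.$$
We have $\|W\|=\sqrt2$. The $4ku$ terms of $E$ have orthogonal ranges, so (6) gives $\|E\|\le2\nu/\sqrt{Bk}$. Finally,
$$[\Gamma\otimes I,\,WW^\dagger]=EW^\dagger-WE^\dagger.$$
The strength of $\mathcal G$ is therefore at most $2\sqrt2\,\|E\|\le4\sqrt{\rho/B}\,/k_0$.

Insert both strengths into (9), and use $n=\Theta(S)$, $k_0=\Theta(HL/\epsilon)$ and $\rho=\Theta(L^3/H)$. This gives inequality (2).

*Choice of $L$.* Suppose $\Phi(b,g)\le c\le1/64$, and put $L_0=b^2\epsilon/(cSH)$. The first two terms of $\Phi$ give $L_0\le c\min\{S,H^{1/3}\}$. Let $L$ be the least power of two that is at least $\max\{2,L_0\}$. This $L$ is admissible in (2).

The first term of (2) is at most $\max\{c,\sqrt{cL_0/L}\}\le\sqrt c$. If $L=2$, the second term is at most $\sqrt2\,c$. Otherwise $L<2L_0$, and the second term is at most
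$$\sqrt{2/c}\cdot\frac{bg\,\epsilon^{3/2}}{\sqrt SH^2}\le\sqrt{2c}.$$
Hence $c_1\le3\sqrt c$, which is false when $c$ is a small enough constant. ∎

### B.4. Proof of the lower bounds in Theorem 4.3

**Cumulative arrays.** Keep $L$, $m$, $N$ and $k_0$ from B.3, but take
$$n=\min\{N/2,\ k_0/(2\rho)\},\qquad k=\min\{k_0,n/2\},\qquad u=n/(2k).$$
Use the probabilities (10). Pair each cell $e$ with its own neutral state, and give that state probability $1/(2n)-p_e$. This is nonnegative, because $\rho\le1/2$ and $n\rho/k_0\le1/2$. The neutral states then have total probability $1-\rho$.

Number the states so that the two members of each pair are consecutive. Each pair has fixed total probability, so every cumulative sum depends on at most one bit. By (9), the number of queries is $\Omega(SH\sqrt{Akn})$, where
$$\sqrt{kn}=\Omega\left(\min\Big\{S,\ \sqrt{SHL/\epsilon},\ \frac{H^{3/2}}{\epsilon\sqrt L}\Big\}\right).$$
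An algorithm with $SH\sqrt A\,b$ cumulative queries therefore satisfies (2) with $g=b$, for a smaller absolute constant $c_1$. The choice of $L$ in B.3 then gives $\Phi(b,b)=\Omega(1)$, that is, $b=\Omega(K_S)$.

**Lists.** Let $K'$ be $K_d$ with $\epsilon$ replaced by $\epsilon'$, so that $K'=\Theta(K_d)$. For small enough $c$ we have $K'\ge128$. Choose the parameters as follows:

- $k=k_0$ is the largest power of two that is at most $K'/64$, and $N=2k$;
- $L$ is the least power of two that is at least $\max\{2,k\epsilon'/H\}$;
- $m$ is the least power of two that is at least $\max\{1,L^3/H\}$.

We check (7). The conditions $L\le k\le HL/\epsilon'$, $L\le N$ and $L^3\le Hm$ are immediate. Either $L=2$, or $L<2k\epsilon'/H\le\sqrt H/32$, and in both cases $m\le L$. If $m=1$, then $km\le S/64$. If $m>1$, then
$$km<\frac{2kL^3}H\le\frac{16k^4\epsilon'^3}{H^4}\le\frac S{64}.$$
So $16Nm\le S$ in both cases.

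Take $u=\lfloor(d-1)/(4k)\rfloor\ge d/(16k)$. Assign one slot to each of the $4ku$ cells, and assign to each block its own up-state and its own down-state. A cell with a token lists the corresponding state of its block, with probability $\rho/(2k)$. A cell without a token is empty. One more slot lists a neutral state with probability $1-\rho$.

The class probabilities are again as required in B.2. Every other row of the MDP is fixed and has at most $\max\{L,N\}\le d$ successors. Each slot depends on at most one bit, so by (9) the number of queries is
$$\Omega(SH\,k\sqrt{Bu})=\Omega(SH\sqrt{A\,d\,K_d}).\qquad∎$$
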